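# Testing Rationality of Choice Is as Hard as Learning It

Claude

*Autonomous unpublished manuscript*

**Abstract**

An observer sees an agent's choices from random subsets of $N$ alternatives, drawn from an unknown distribution. She must decide whether the agent is rationalizable or disagrees with every linear order with probability at least $\delta$. Kalai showed that $O(N)$ examples suffice for fixed $\delta$. We prove that this cannot be improved: for $\delta$ at most a constant below $1/2$, the number of examples needed is $\Theta(N/\delta)$. For fixed $\gamma>0$ and sufficiently small $\delta$, the lower bound extends to every nonempty symmetric class that allows at most $2^{(1-\gamma)\binom N2}$ patterns of choice from pairs. Among these classes, rationality is therefore the easiest to test up to a constant factor. We also show that testing median choice takes $\Theta(N\log N/\delta)$ examples for $\delta\le 1/4$, which answers a question of Kalai in this model.

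## 1 Introduction

This paper asks how much randomly collected data is needed to support or refute the hypothesis that an agent maximizes a preference order.

Let $X$ be a set of $N$ alternatives. A *menu* is a nonempty subset of $X$, and a *choice function* $g$ selects an element $g(A)$ of each menu $A$. It is *rationalizable* if it always selects the maximum of one fixed linear order. We write $\mathcal C$ for the class of such functions.

An *instance* is a choice function $g$ together with a probability distribution $\nu$ on menus. An *example* is a pair $(A,g(A))$ with $A$ drawn from $\nu$. The distance of the instance from a class $F$ is
$$\operatorname{dist}_\nu(g,F)=\min_{f\in F}\nu\{A: f(A)\ne g(A)\}.$$
A *$\delta$-test* for $F$ is a possibly randomized rule that sees independent examples and is not told $\nu$. For every instance, it must accept with probability at least $2/3$ if $g\in F$, and reject with probability at least $2/3$ if $\operatorname{dist}_\nu(g,F)\ge\delta$. Let $\operatorname{test}(F,\delta)$ be the least number of examples for which a $\delta$-test exists.

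Kalai (2003) proved that $\mathcal C$ has P-dimension $N-1$. It follows that, at fixed accuracy, learning a rationalizable function takes $\Theta(N)$ examples and testing rationalizability takes $O(N)$. He pointed out that the dimension gives no lower bound for testing. Indeed, a test need not find a violation of revealed preference. It may reject on indirect evidence, such as how often alternatives are chosen or how often menus recur.

In Section 3 we show that such evidence saves at most a constant factor:

**Theorem 1.1.** *There is an absolute constant $c>0$ such that for every $0<\beta<1/2$, all $N\ge N_0(\beta)$ and all $0<\delta\le\beta$,*
$$cN/\delta\le \operatorname{test}(\mathcal C,\delta)\le 3N/\delta .$$
*Moreover, a $\beta$-test needs $cN$ examples even if all menus are known to be pairs.*

For example, when $N$ is large, fewer than $cN$ examples cannot in general separate a rational agent from one who contradicts every order 49% of the time.

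A class is *symmetric* if it is closed under relabeling the alternatives. Kalai showed that no symmetric class is substantially easier to learn than $\mathcal C$. The analogue for testing needs a further hypothesis, since the class of all choice functions can be tested without data. In Section 4 we prove it under a weak restriction on choices from pairs. Let $h$ be the binary entropy function.

**Theorem 1.2.** *There is an absolute constant $c>0$ with the following property. Let $0<\beta<1/2$, $h(\beta)<\gamma<1$ and $N\ge N_0(\beta,\gamma)$. Let $F$ be a nonempty symmetric class whose members have at most $2^{(1-\gamma)\binom N2}$ distinct restrictions to pairs. Then*
$$\operatorname{test}(F,\delta)\ge c\beta N/\delta\qquad\text{for all }0<\delta\le\beta .$$

Kalai (2003, Section 5) also asked whether rationalizability is easier to support or refute than choice of the median. Let $\mathcal M$ be the class of functions that select the median of each menu under a fixed linear order, taking the lower middle element in menus of even size. In Section 5 we show that the answer in the present model is yes:

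**Theorem 1.3.** *There are absolute constants $c,C>0$ such that for all large $N$ and all $0<\delta\le1/4$,*
$$cN\log N/\delta\le\operatorname{test}(\mathcal M,\delta)\le CN\log N/\delta .$$

Our model is the distribution-free, sample-based testing of Goldreich, Goldwasser and Ron (1998). The general lower bound for it, due to Blais, Ferreira Pinto and Harms (2021), comes from support-size estimation. It gives at most order $d/\log d$ for a class of dimension $d$, and some classes can in fact be tested with that many examples. Theorem 1.1 rules out such a saving for rational choice.

The closest tight result is the bound $\Theta(n/\delta)$ for halfspaces in $\mathbb R^n$ of Chen, Ferreira Pinto, Harms, Patel and Servedio (2026). Orders are homogeneous halfspaces observed only at the points $e_x-e_y$, and a lower bound over $\mathbb R^n$ does not pass to this domain.

Chen, Fei and Patel (2024) showed that orders can be tested with $\tilde O(\sqrt N)$ observations if the observer may also pose comparisons of her own, and that $\Omega(\sqrt N)$ are needed. Theorem 1.1 thus gives a nearly quadratic gap between experiments and passive data. They also obtained a sample-based lower bound for decision lists that is linear up to logarithmic factors. For lower bounds on testing acyclicity in graph query models, see Bender and Ron (2002) and Czumaj, Peng and Wang (2026).

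Logarithms are to base 2 unless indicated otherwise.

## 2 Indistinguishable samples

All our lower bounds use the following standard observation. Distances between probability laws are in total variation.

**Proposition 2.1.** *Suppose that one random instance always has $g\in F$, and another is always at distance at least $\beta$ from $F$. If the laws of $t$ examples from the two are within $1/10$, then $\operatorname{test}(F,\delta)>\beta t/(10\delta)$ for all $0<\delta\le\beta$.*

**Proof:** Modify both instances so that a menu is drawn from $\nu$ with probability $\delta/\beta$ and is a fixed singleton otherwise. The second instance is now at distance at least $\delta$. Among at most $\beta t/(10\delta)$ examples, the probability that more than $t$ come from $\nu$ is at most $1/10$, by Markov's inequality. So the acceptance probabilities of any rule differ by at most $1/5<1/3$. □

We describe instances on pairs by weighted directed graphs, where an arc $(x,y)$ means that $x$ is chosen from $\{x,y\}$. A *weighting* is a nonnegative matrix $W$ on $X\times X$ whose row and column sums are at most 1. Let $|W|$ be the sum of its entries.

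For a directed multigraph $H$, with loops allowed, put
$$\hom(H,W)=\sum_{\phi:V(H)\to X}\ \prod_{(u,v)\in E(H)}W(\phi(u),\phi(v)).$$
Let $\operatorname{inj}(H,W)$ be the same sum over injective maps. The *rank* of a connected $H$ is $|E(H)|-|V(H)|+1$. Connectivity and rank ignore directions, so rank 0 means that $H$ is a tree.

Given $\lambda>0$, take a Poisson number of copies of each arc $(x,y)$, independently and with mean $\lambda W(x,y)$. Delete the isolated vertices and forget the labels. Let $P_W$ be the law of the resulting isomorphism type.

**Theorem 2.2.** *There is an absolute constant $0<\lambda<1$ with the following property. Let $W,W'$ be weightings with $|W|=|W'|$ and all entries at most $N^{-1/2}$. Suppose that every connected $H$ with $k\ge1$ arcs and rank at most 1 satisfies*
$$|\hom(H,W)-\hom(H,W')|\le 4^k. \tag{2.1}$$
*Then $P_W$ and $P_{W'}$ are within $1/20$.*

Matching subgraph counts is a known route to sampling lower bounds; see Klusowski and Wu (2020). To handle a linear number of arcs we use a cluster expansion. The spanning-tree estimate in Step 1 follows the cumulant bound for dependency graphs in Féray, Méliot and Nikeghbali (2016).

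**Proof:** Consider absolutely summable real linear combinations of isomorphism types of directed multigraphs without isolated vertices. With disjoint union as the product and with the $\ell^1$ norm, they form a commutative Banach algebra.

For a tuple of arcs $e=(e_1,\dots,e_k)\in(X\times X)^k$, let $[e]$ be its isomorphism type and let $W(e)=\prod_i W(e_i)$. Write $e_B$ for the subtuple indexed by $B\subseteq[k]$. In this algebra,
$$P_W=\exp(-\lambda|W|)\sum_{k\ge0}\frac{\lambda^k}{k!}\sum_e W(e)[e].$$

*Step 1: cumulants.* Let $L(e)$ be the graph on $[k]$ in which two indices are adjacent when their arcs share a vertex. Let $\sigma(e)$ be its number of spanning trees.

A *system* is a partition $\pi$ of $[k]$ into blocks that are connected in $L(e)$, together with a set $S$ of edges of $L(e)$ joining different blocks. Its value is $(-1)^{|S|}\prod_{B\in\pi}[e_B]$. For fixed $\pi$, the sum over $S$ vanishes unless $\pi$ is the partition into components. Hence the values of all systems add up to $[e]$.

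Let $\kappa(e)$ be the sum of the values of the systems in which $S$ connects all the blocks. Every system splits uniquely into such connected systems. Therefore
$$[e]=\sum_{\rho}\prod_{B\in\rho}\kappa(e_B), \tag{2.2}$$
where $\rho$ runs over all partitions of $[k]$.

In any multigraph, the sum of $(-1)^{|S|}$ over connected spanning edge sets $S$ has absolute value at most the number of spanning trees. This follows by deletion and contraction. Apply it to $L(e)$ with the blocks of $\pi$ contracted. A spanning tree of the contraction, together with a spanning tree of each block, is a spanning tree of $L(e)$. Marking which of its $k-1$ edges lie inside blocks recovers $\pi$. Thus
$$\|\kappa(e)\|\le 2^{k-1}\sigma(e). \tag{2.3}$$

*Step 2: counting.* A *scheme* is a tree on $[k]$, rooted at 1, together with a specification for each $i\neq 1$ of an end of arc $i$ and an end of its parent arc that must coincide. There are $k^{k-2}4^{k-1}\le(4k)^k$ schemes, and a tuple $e$ obeys at least $\sigma(e)$ of them.

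The tuples obeying a given scheme are generated by choosing the tail of $e_1$ and then the free end of each arc, with parents before children. At each of these $k$ steps the available choices have total weight at most 1. The choices that reuse a vertex have total weight at most $kN^{-1/2}$. The rank of the tuple is the number of steps that reuse a vertex.

Call a tuple, taken up to relabeling of vertices, a *shape*. For each scheme we conclude that:

- the tuples obeying it have total weight at most $N$;
- those of rank at least 2 have total weight at most $Nk^2(kN^{-1/2})^2=k^4$;
- those of rank at most 1 have at most $1+k^2$ shapes.

By (2.3) and the first item, the series
$$\Phi_W=\sum_{k\ge1}\frac{\lambda^k}{k!}\sum_eW(e)\kappa(e)$$
converges absolutely once $\lambda$ is below an absolute constant. By (2.2) and the exponential formula, $P_W=\exp(-\lambda|W|)\exp(\Phi_W)$.

*Step 3: comparison.* The element $\kappa(e)$ depends only on the shape of $e$ and vanishes on disconnected shapes. The tuples of shape $H$ have total weight $\operatorname{inj}(H,W)$.

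Let $H$ be connected with $k$ arcs. By the second item, the maps whose image has at most $k-1$ vertices contribute at most $k^4$ to $\hom(H,W)$. If $H$ has rank 1, these are all the non-injective maps. So (2.1) gives
$$|\operatorname{inj}(H,W)-\operatorname{inj}(H,W')|\le4^k+k^4.$$
If $H$ is a tree, the remaining non-injective maps identify exactly one pair of vertices. They are the injective maps of at most $k^2$ quotients of rank 1. In both cases, then,
$$|\operatorname{inj}(H,W)-\operatorname{inj}(H,W')|\le(1+k^2)(4^k+k^4).$$

Combining this with (2.3) and the last two items, we get
$$\|\Phi_W-\Phi_{W'}\|\le\sum_{k\ge1}\frac{\lambda^k}{k!}\,2^{k-1}(4k)^k\Big[(1+k^2)^2(4^k+k^4)+2k^4\Big]\le\sum_{k\ge1}(C\lambda)^k$$
for an absolute constant $C$. Since $P_W=P_{W'}\exp(\Phi_W-\Phi_{W'})$ and $\|P_{W'}\|=1$,
$$\|P_W-P_{W'}\|\le\exp\big(\|\Phi_W-\Phi_{W'}\|\big)-1.$$
This is at most $1/20$ when $\lambda$ is small enough. □

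It remains to turn weightings into instances. The *defect* of $W$ is
$$\sum_xW(x,x)+\sum_{\{x,y\}}W(x,y)W(y,x),$$
where the second sum is over two-element sets. We call $W$ *oriented* if its defect is zero.

Define a random instance $I(W)$ as follows. Give each pair $\{x,y\}$ probability proportional to $W(x,y)+W(y,x)$. Independently for each pair in the support, fix its chosen element to be $x$ or $y$ with odds $W(x,y):W(y,x)$. Finally, relabel $X$ by a uniformly random permutation. Choices outside the support are never observed and may be filled in as we wish.

**Corollary 2.3.** *There is an absolute constant $c_0>0$ such that the following holds for large $N$. Let $W,W'$ satisfy the hypotheses of Theorem 2.2, with $|W|\ge N/4$ and both defects at most $1/100$. Then the laws of $\lceil c_0N\rceil$ examples from $I(W)$ and $I(W')$ are within $1/10$.*

**Proof:** Draw a Poisson number of examples from $I(W)$, with mean $\lambda\sum_{x\ne y}W(x,y)$. Couple them with the multigraph defining $P_W$ by letting the first occurrence of each pair fix its direction. The two isomorphism types agree unless that multigraph contains a loop or two opposite arcs. This has probability at most the defect. The same applies to $W'$, so the laws of the two observed types are within $1/20+2/100$.

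The law of the sequence of examples is invariant under relabeling and reordering. Given its type, the sequence is therefore uniform among all sequences of that type, for both instances. With probability $1-o(1)$ it has at least $\lceil\lambda N/8\rceil$ terms. Keep that many. □

## 3 Testability of the class of rationalizable choice functions

We use two kinds of weightings.

- A *chain* of length $\ell$ and width $s$ has disjoint layers $V_1,\dots,V_\ell$ of size $s$, with a doubly stochastic matrix on each $V_i\times V_{i+1}$. It is *uniform* if these matrices have all entries $1/s$.
- A *ring* of width $s$ has a single layer $V$ of size $s$, with a doubly stochastic matrix on $V\times V$.

Give the vertices of a directed tree $H$ integer levels that increase by one along each arc. Its *height* $u$ is the difference between the extreme levels. Summing over the leaves one at a time gives, for $u\le\ell$,
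$$\hom(H,\text{chain})=s(\ell-u),\qquad \hom(H,\text{ring})=s. \tag{3.1}$$

If $H$ has rank 1 and a weighting $W$ is supported on $n$ alternatives, then deleting an arc of the cycle shows that
$$\hom(H,W)\le n\max_{x,y}W(x,y). \tag{3.2}$$
Such an $H$ has as many arcs as vertices, so its count in a uniform chain does not depend on the width. Finally, counts of connected graphs add over vertex-disjoint weightings.

The next lemma supplies the irrational part of the construction. We identify choices from pairs with tournaments.

**Lemma 3.1.** *Let $0<\alpha<1/2$ and $n\ge6$. Let $\mathcal T$ be a set of tournaments on $n$ given vertices with*
$$|\mathcal T|<n^{-n}\,2^{(1-h(\alpha))(\binom n2-n)}.$$
*Then there is an oriented ring $R$ on these vertices, with entries at most $3/n$, such that every member of $\mathcal T$ reverses arcs of $R$ of total weight at least $\alpha n$.*

**Proof:** Take the complete graph, with a perfect matching removed if $n$ is even. It is $2d$-regular with $d=\lfloor(n-1)/2\rfloor$, and it has $m=dn\ge\binom n2-n$ edges.

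Schrijver (1983) proved that a loopless $2d$-regular graph on $n$ vertices has at least $\big(2^{-d}\binom{2d}d\big)^n$ orientations with all in- and out-degrees equal to $d$. Here this is at least $2^mn^{-n}$. At most $|\mathcal T|2^{h(\alpha)m}<2^mn^{-n}$ orientations are within $\alpha m$ reversals of a member of $\mathcal T$. Choose a regular orientation that is not, and give each arc weight $1/d$. □

**Proof of the lower bound in Theorem 1.1:** We may assume $\beta\ge1/4$. Fix $\alpha\in(\beta,1/2)$ and an integer $q$ with $\alpha(q-1)^2/(q^2+1)>\beta$ and $q\ge2$. Put
$$\ell=\lceil\log N\rceil,\qquad s=\left\lfloor\frac N{(q^2+1)\ell}\right\rfloor,\qquad n=(q-1)^2\ell s .$$
Build $W$ and $W'$ from the following vertex-disjoint pieces. Each weighting uses $(q^2+1)\ell s$ alternatives.

| Piece | Width in $W$ | Width in $W'$ |
|---|---|---|
| uniform chain of length $q\ell$ | $qs$ | $s$ |
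| uniform chain of length $\ell$ | $s$ | $qs$ |
| ring $R$ | absent | $n$ |

Here $R$ comes from Lemma 3.1, applied to the $n!$ linear orders. The support of $W$ has no directed cycle, so $I(W)$ extends to a rationalizable function. The instance $I(W')$ is at distance at least $\alpha n/N>\beta$ from $\mathcal C$ for large $N$.

We check (2.1). A tree with $k\le\ell$ arcs has height $u\le\ell$. By (3.1) its two counts are equal, because
$$qs(q\ell-u)+s(\ell-u)=s(q\ell-u)+qs(\ell-u)+(q-1)^2\ell s. \tag{3.3}$$
In particular $|W|=|W'|=N-o(N)$. For a tree with $k>\ell$ arcs, both counts lie between 0 and $N\le2^k$. For $H$ of rank 1, the chains contribute equally to the two counts, and $R$ contributes at most 3 by (3.2).

Both weightings are oriented and have entries $O(\log N/N)$. Corollary 2.3 and Proposition 2.1 now give the lower bound. When $\delta=\beta$, only pairs are used. □

**Remark:** A chain leaves two traces in a sparse sample. Its end layers produce alternatives that only win or only lose, in proportion to its width. Its layers also produce repeated menus and short undirected cycles, in proportion to its length. Exchanging the widths of a long chain and a short chain preserves both traces and frees almost all the alternatives. The ring $R$ is placed on those alternatives.

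For the upper bound we use a leave-one-out argument, a case of the sampling lemma of Gärtner and Welzl (2001).

**Proof of the upper bound in Theorem 1.1:** Each example $(A,g(A))$ reveals the arcs from $g(A)$ to the other elements of $A$. Accept when the revealed arcs have no directed cycle. Rationalizable functions are always accepted.

For an acyclic list $S$ of examples, let $w_S(x)$ be the length of the longest revealed path starting at $x$. An example *violates* $w_S$ if it reveals an arc $(x,y)$ with $w_S(x)\le w_S(y)$. In a list of $t+1$ examples, call one *critical* if the others form an acyclic list $S$ and it violates $w_S$.

At most $N$ examples are critical. If the whole list has a cycle, choose at most $N$ examples that reveal it; every critical example is among them. Otherwise, mark for each $x$ one example that supplies the first arc of a longest path from $x$, if there is such an arc. Deleting an unmarked example leaves all path lengths unchanged, so that example is not critical.

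By symmetry, the last example is critical with probability at most $N/(t+1)$. Now suppose $\operatorname{dist}_\nu(g,\mathcal C)\ge\delta$ and the first $t$ examples form an acyclic list $S$. An order that refines the ranking by $w_S$ agrees with $g$ on all non-violating menus. So the last example is critical with conditional probability at least $\delta$. The acceptance probability is thus at most $N/(\delta(t+1))$, which is at most $1/3$ for $t=\lfloor3N/\delta\rfloor$. □

## 4 Optimality of rationality for testing

To prove Theorem 1.2 we must find the weighting $W$ inside an arbitrary tournament. Call a nonempty directed graph *$D$-regular* if all its in- and out-degrees equal $D$. We first show that a tournament with no such subgraph is nearly an order. Given an ordering of the vertices, an arc is *backward* if it goes from a later vertex to an earlier one.

**Lemma 4.1.** *Let $D$ be a positive integer. A tournament on $n$ vertices with no $D$-regular subgraph has an ordering with at most $3Dn(1+\log_{3/2}n)$ backward arcs.*

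**Proof:** Let $V$ be any set of at least $6D$ vertices. Form a network with two copies of $V$. A source feeds each vertex of the first copy with capacity $D$. Each arc of the tournament goes from the first copy to the second with capacity 1. Each vertex of the second copy feeds a sink with capacity $D$.

An integral flow of value $D|V|$ would give a $D$-regular subgraph. By the max-flow min-cut theorem there are therefore $A,B\subseteq V$ with
$$e(A,B)<D(|A|+|B|-|V|)=D(|I|-|O|).$$
Here $e(A,B)$ counts the arcs from $A$ to $B$, while $I=A\cap B$ and $O=V\setminus(A\cup B)$. Since $e(A,B)\ge\binom{|I|}2$, we obtain $|O|<|I|\le2D$.

Suppose $|A|\le|B|$. Then $0<|A|\le|V|/2+D\le2|V|/3$. The number of arcs from $A$ to $V\setminus A$ is at most $e(A,B)+|A||O|\le3D|A|$. Place $A$ after $V\setminus A$, and charge $3D$ to each vertex of $A$ to pay for these backward arcs. If $|B|<|A|$, argue symmetrically, placing $B$ first and charging its vertices.

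Start with the whole vertex set and repeat within the parts. Each vertex is charged at most $\log_{3/2}n$ times. A part with fewer than $6D$ vertices is ordered arbitrarily, at a further cost of at most $3D$ per vertex. □

The pieces found in a general tournament are not uniform. We therefore need to change their widths while preserving their counts of rank 1. We do so by vertex sampling, as in the theory of graph limits (Lovász (2012)), followed by a correction of the row and column sums.

**Lemma 4.2.** *Put $M=\log^4N$. Let $W$ be an oriented ring, or a chain with at most $\log^2N$ layers, of width $s$ and with entries at most $M/s$. Let $s'$ be an integer with $N/\log^2N\le s'\le N$. For large $N$ there is a ring, or respectively a chain of the same length, $W'$ of width $s'$ such that:*

1. *its entries are at most $2M/s'$ and its defect is $o(1)$;*
2. *$|\hom(H,W)-\hom(H,W')|=o(1)$ for all connected $H$ of rank 1 with at most $4\log\log N$ arcs.*

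*The error terms are uniform in $W$, $s'$ and $H$.*

**Proof:** Create new layers of size $s'$. For each new vertex $x$, choose $\psi(x)$ independently and uniformly from the corresponding old layer. Put
$$W_1(x,y)=\frac s{s'}W(\psi(x),\psi(y)),\qquad\theta=N^{-1/3}.$$

Given $\psi(x)$, a row or column sum at $x$ that is required to be 1 is an average of $s'$ independent variables in $[0,M]$. Each has mean 1, except for the diagonal term in a ring, which is zero. By Hoeffding's inequality, all these sums are within $\theta/4$ of 1 with probability $1-o(1)$.

Let $H$ be as in (2), with $k$ arcs and $k$ vertices. Both $(2M)^k$ and the number of such graphs are $N^{o(1)}$. There are at most $\log^2N$ assignments of the vertices of $H$ to layers that respect the arcs. The contribution of one assignment to $\hom(H,W_1)$ is the average, over the $(s')^k$ compatible maps $\phi$, of
$$\prod_{(u,v)\in E(H)}sW(\psi(\phi(u)),\psi(\phi(v)))\in[0,M^k].$$
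For injective $\phi$, the expectation of this product is the contribution of the same assignment to $\hom(H,W)$. At most a fraction $k^2/s'$ of the maps are not injective. Hence
$$|\mathbb E\hom(H,W_1)-\hom(H,W)|\le N^{-1+o(1)}.$$

Changing one value of $\psi$ affects at most a fraction $k/s'$ of the maps, and so changes the count by at most $N^{-1+o(1)}$. By the Efron–Stein inequality its variance is at most $N^{-1+o(1)}$. Chebyshev's inequality and a union bound allow us to fix $\psi$ so that the estimate on the sums holds and all these counts are within $N^{-1/4}$ of those of $W$.

Now multiply $W_1$ by $1-\theta$. In each block that is required to be doubly stochastic, the row sums fall short of 1 by amounts $r_x$ and the column sums by amounts $c_y$, all in $[\theta/2,2\theta]$. Also $\sum_xr_x=\sum_yc_y$. Add $r_xc_y/\sum_zr_z\le8\theta/s'$ to entry $(x,y)$ of the block. This makes the block doubly stochastic and defines $W'$.

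The entries of $W'$ are at most $2M/s'$ and differ from those of $W_1$ by at most $(M+8)\theta/s'$. Each count in (2) therefore changes by at most $\theta N^{o(1)}=o(1)$. Chains have no defect. For a ring, $W_1$ is oriented, so the defect of $W'$ is at most $8\theta+8\theta M=o(1)$. □

**Proof of Theorem 1.2:** Fix $\alpha\in(\beta,1/2)$ with $h(\alpha)<\gamma$. Then fix an integer $q>4$ with
$$\alpha(1-4/q)\ge\beta,\qquad(1-h(\alpha))(1-4/q)^2>1-\gamma. \tag{4.1}$$
Let $T$ be the tournament of any member of $F$. Put $D=\lceil N/\log^4N\rceil$ and $\ell=\lceil\log N\rceil$. Let $U$ be the set covered by a maximal family of vertex-disjoint $D$-regular subgraphs of $T$, and let $Y=X\setminus U$.

*The weighting $W$.* If $|U|\ge N/q$, give the arcs of these subgraphs weight $1/D$. This is an oriented ring of width $|U|$.

If $|Y|\ge N/q$, we also construct two chains. By Lemma 4.1, $Y$ has an ordering with $O(N^2/\log^3N)$ backward arcs. Discard the $O(N/\log N)$ vertices that meet more than $N/\log^2N$ of them. Cut the remaining sequence into $q\ell$ consecutive layers of size $qs$ followed by $\ell$ layers of size $s$, with $s$ as large as possible. Then $s=\Theta(N/\log N)$, and the layers cover all but $o(N)$ vertices of $Y$.

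Between consecutive layers of common size $w$, each vertex lacks only $o(w)$ of the possible forward arcs. A bipartite graph with sides of size $w$ and minimum degree at least $w/2$ has a perfect matching. We can therefore remove $\lceil w/4\rceil$ perfect matchings of forward arcs, one after another. Their average is doubly stochastic with entries at most $4/w$. This gives a chain of length $q\ell$ and width $qs$, and a chain of length $\ell$ and width $s$.

Let $W$ be the union of the pieces constructed. It uses at least $(1-1/q-o(1))N$ alternatives, and $|W|\ge N/4$. Its arcs lie in $T$ and $F$ is symmetric, so $I(W)$ always extends to a member of $F$.

*The weighting $W'$.* Apply Lemma 4.2 to each piece that is present. Change the width of the ring to $\lfloor|U|/q\rfloor$, and exchange the widths of the two chains. Place the new pieces disjointly on the alternatives used by $W$. They occupy at most a fraction $2/q$ of these alternatives, so $n\ge(1-4/q)N$ of them are freed.

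By (4.1), Lemma 3.1 applies for large $N$ to the tournaments that $F$ induces on the freed alternatives. Add the resulting ring $R$ to obtain $W'$. Since $R$ is oriented and $F$ is symmetric, $I(W')$ is always at distance at least $\alpha n/N\ge\beta$ from $F$.

*Comparison.* Trees with at most $\ell$ arcs have equal counts, by (3.1) and (3.3). In particular $|W|=|W'|$. Trees with $k>\ell$ arcs have counts at most $N\le2^k$.

Let $H$ have rank 1 and $k$ arcs. If $k\le4\log\log N$, its counts differ by at most $3+o(1)\le4^k$, by Lemma 4.2 and by (3.2) applied to $R$. For larger $k$, note that all entries of $W$ and $W'$ are at most $2\log^6N/N$. By (3.2), both counts are at most $2\log^6N\le4^k$.

The defects are $o(1)$. Corollary 2.3 and Proposition 2.1 complete the proof. □

By Sauer's lemma, Theorem 1.2 covers every nonempty symmetric class of P-dimension at most $N^2/5$, with absolute constants $\beta$ and $\gamma$. When only $2^{o(N^2)}$ tournaments occur, any fixed $\beta<1/2$ is allowed. This is the case for the three procedures in Kalai (2003, Section 6.1), and for the majority committees of Salant (2007) with $o(N/\log N)$ members.

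**Remark:** Neither hypothesis can be dropped. A class with a single member is testable from $O(1/\delta)$ examples. On the other hand, consider the symmetric class of all choice functions in which some alternative wins every pair containing it. It allows at least $2^{\binom N2-N+1}$ tournaments. Every instance is within $2/N$ of this class, so no examples are needed when $\delta>2/N$.

## 5 Testing median choice

The idea is to store $\Theta(N\log N)$ bits in one linear order, so that the median of a suitable menu certifies that two of the bits differ. We then use the fact that a forest gives no evidence against bipartiteness, as in the lower bound of Goldreich and Ron (2002).

We need the following result of Lubotzky, Phillips and Sarnak (1988). For every large prime $p\equiv1\pmod{68}$ there is an 18-regular graph $G$ on $K=p(p^2-1)/2$ vertices, with girth at least $2\log_{17}p$ and least adjacency eigenvalue at least $-2\sqrt{17}$. The eigenvalue bound implies that every cut contains at most a fraction $1/2+\sqrt{17}/18<3/4$ of the edges.

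**Proof of Theorem 1.3:** For the upper bound, accept if some member of $\mathcal M$ agrees with all $t$ examples. An instance at distance at least $\delta$ is accepted with probability at most $N!(1-\delta)^t$.

For the lower bound, choose $p$ as above between $N^{1/13}$ and $N^{1/12}$. This is possible for large $N$ by the prime number theorem for progressions. Then $K\le N^{1/4}$, and every cycle of $G$ contains a path with $m=\lceil(\log N)/30\rceil$ edges. Put
$$k=\lfloor(\log N)/4\rfloor,\qquad r=\left\lfloor\frac N{2^{k+1}K}\right\rfloor,\qquad Q=2^{k-1}r,\qquad n=Q/2 .$$

*The menus.* Take $n$ alternatives $a_1,\dots,a_n$. For each vertex $i$ of $G$, take $Q$ *fillers* and $r$ *markers* of each type $z\in\{0,1\}^k$. This uses $n+3KQ\le N$ alternatives.

Let $\Gamma$ consist of $nk$ disjoint copies of $G$. Its vertices are the triples $v=(i,j,l)$, where $i\in V(G)$ and $(j,l)\in[n]\times[k]$ names the copy. It has $V=nkK=\Theta(N\log N)$ vertices and $9V$ edges.

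For $v=(i,j,l)$ and a bit $b$, let $S(v,b)$ consist of the $Q$ markers of $i$ with $z_l=b$ and the first $Q-2j+1$ fillers of $i$. This set has odd size.

Choose independent uniform bits $x_v$ for the vertices of $\Gamma$. For $\varepsilon\in\{0,1\}$ define an instance $J_\varepsilon$ as follows. Draw a uniform edge $uv$ of $\Gamma$, say in copy $(j,l)$, and a uniform bit $b$. The menu is
$$\{a_j\}\ \cup\ S(u,x_u\oplus b)\ \cup\ S(v,x_v\oplus b\oplus\varepsilon),$$
and the chosen element is $a_j$. The three parts of the menu are disjoint.

*$J_0$ is far from $\mathcal M$.* Fix any linear order and either value of $b$. Colour $v=(i,j,l)$ according to whether most of $S(v,x_v\oplus b)$ lies above or below $a_j$. There are no ties, since the set has odd size. If $a_j$ is the median of the menu of $uv$, then $u$ and $v$ have different colours. This happens for at most $3/4$ of the edges. Hence $J_0$ is at distance at least $1/4$ from $\mathcal M$.

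*$J_1$ extends to a member of $\mathcal M$ with probability $1-o(1)$.* Let $z(i,j)=(x_{(i,j,l)})_{l\le k}$. Build an order from the top down, beginning with all the fillers. Then, for $j=1,\dots,n$, place:

1. for each $i$, an unused marker of $i$ of type $z(i,j)$;
2. the alternative $a_j$;
3. for each $i$, an unused marker of $i$ of the complementary type.

Put everything else at the bottom. For each $i$ and each type, the number of markers required is binomial with mean $n2^{1-k}=r/2$. By Chernoff's bound, the probability that some supply runs out is at most $K2^k\exp(-r/6)=o(1)$.

Let $v=(i,j,l)$, and let $\xi$ be 1 if $b=x_v$ and 0 otherwise. Exactly $j-1+\xi$ markers of $S(v,b)$ lie above $a_j$. Including the fillers, $S(v,b)$ has $Q-j+\xi$ elements above $a_j$ and $Q-j+1-\xi$ below it. Every menu of $J_1$ combines one set with $\xi=1$ and one with $\xi=0$. Its median is therefore $a_j$.

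*The samples are close.* In each example, the bit $x_u\oplus b$ is uniform and independent of $x$. So, given the sampled edges, the law of the examples depends on $x$ and $\varepsilon$ only through the bits $x_u\oplus x_v\oplus\varepsilon$ on those edges. If the distinct sampled edges form a forest, these bits are independent and uniform for both values of $\varepsilon$.

Take $t=\lfloor2^{-61}V\rfloor$ examples. The graph $\Gamma$ has at most $V18^m$ paths with $m$ edges, and each is sampled entirely with probability at most $(t/(9V))^m$. The probability of a cycle is thus at most $V2^{-60m}\le V/N^2=o(1)$.

Conditioning $J_1$ on the supplies being sufficient changes its law by $o(1)$. Proposition 2.1 with $\beta=1/4$ now gives the lower bound. □

## 6 Conclusion

When the distribution of menus is unknown, Kalai's linear bound for testing rationalizability is best possible. The same lower bound holds for every symmetric class that removes a fixed fraction of the entropy of choices from pairs. Rational choice is thus optimal for testing among these classes, up to a constant factor, while median choice costs an additional factor of $\log N$.

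Our constructions use the observer's ignorance of the distribution of menus. We do not know whether a linear number of examples can be necessary when she is told that distribution in advance. It also remains open whether Theorem 1.2 extends to all symmetric classes of polynomial P-dimension, including those that leave choices from pairs unrestricted.
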